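# The Price of Fuzziness in Description Logics with Transitive Roles

Claude

*Autonomous unpublished manuscript*

## Abstract

Straccia proved that entailment in min/max fuzzy $\mathcal{ALC}$ is PSPACE-complete, as it is in the crisp case. We determine how far this result extends to transitive and inverse roles, in the presence of either of two features that his paper discusses and leaves out: graded specialisations and concept modifiers.

With acyclic graded specialisations, a single transitive role makes entailment EXPTIME-complete. The problem stays PSPACE-complete if the specialisations use a bounded number of degrees that are at most $1/2$, and in particular for Straccia's own terminologies. For an empty terminology and a finite set of continuous, nondecreasing, semialgebraic modifiers, we prove a dichotomy. Entailment is PSPACE-complete if all the modifiers are contrast intensifiers, and EXPTIME-complete otherwise. The modifier *very* is on the hard side.

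## 1. Introduction

Fuzzy Description Logics (DLs) represent imprecise concepts by allowing degrees of membership. A main argument for Zadeh's min/max semantics is its low cost. Straccia (2001) showed that it leaves the complexity of entailment in $\mathcal{ALC}$ unchanged, and proposed his logic as a pattern for other DLs.

That paper considers two further features without adopting them. The first is the *graded specialisation* $\langle A\to C\geq n\rangle$ of Straccia (1998). It is set aside partly because the degree it gives to $C$ is fixed in advance, whatever the degree of $A$. The second is the *concept modifier*, such as *very* (Yen, 1991; Tresp & Molitor, 1998).

Transitive roles are a natural test of these choices. They are needed for relations such as *part of*, and the crisp logic $\mathcal{SI}$, which adds transitive and inverse roles to $\mathcal{ALC}$, is still in PSPACE (Horrocks, Sattler, & Tobies, 1999), even with acyclic terminologies (Baader, Hladik, & Peñaloza, 2008). Its fuzzy version is decidable (Stoilos et al., 2007). For this fuzzy logic we will prove the following.

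- With acyclic graded specialisations and no modifiers, entailment is EXPTIME-complete. If the specialisations use at most $k$ different degrees $n\leq 1/2$, inputs of size $s$ can be decided in space $s^{O(k+1)}$. The degrees in assertions are unrestricted (Propositions 1 and 4).
- With an empty terminology and a fixed finite set of continuous, nondecreasing, semialgebraic modifiers, entailment is PSPACE-complete if all of them are *intensifiers*, and EXPTIME-complete otherwise (Propositions 2 and 5). A modifier fixing $0$ and $1$ is an intensifier iff it raises no degree below $1/2$ and lowers no degree above $1/2$.
- With *very* and an empty terminology, subsumption is EXPTIME-hard, although its input mentions no degree at all (Proposition 3).

All three lower bounds use one role, which is transitive, and no inverses. Without transitivity, the entailment problems above are in PSPACE. Thus Straccia's theorem extends to $\mathcal{SI}$ for the language he chose but, unless PSPACE = EXPTIME, it extends to neither of the two alternatives.

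Sections 2 and 3 define the logic, and Section 4 collects some properties. The lower bounds are in Section 5 and the matching algorithms in Section 6. Section 7 discusses earlier work and open questions.

## 2. A Quick Look at Fuzzy $\mathcal{SI}$

### 2.1 Concept and Role

A *role* $R$ is a role name or the inverse of one. We write $R^-$ for the inverse of $R$, with $R^{--}=R$. *Concepts* are built from concept names $A$ by

$$C,D\longrightarrow \top\mid\bot\mid A\mid\neg C\mid C\sqcap D\mid C\sqcup D\mid\forall R.C\mid\exists R.C .$$

### 2.2 Interpretation

An interpretation has a nonempty domain $\Delta$. It maps individuals injectively into $\Delta$, concept names to functions $\Delta\to[0,1]$, and role names to functions $\Delta^2\to[0,1]$. We omit the interpretation from the notation. The symbols $\top,\bot,\neg,\sqcap,\sqcup$ denote $1$, $0$, $1-x$, $\min$, $\max$. Further, $R^-(d,d')=R(d',d)$ and

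$$(\exists R.C)(d)=\sup_{d'}\min\{R(d,d'),C(d')\},\qquad (\forall R.C)(d)=\inf_{d'}\max\{1-R(d,d'),C(d')\}.$$

### 2.3 Knowledge Base, Entailment and Subsumption

A *fuzzy assertion* is $\langle\alpha\geq n\rangle$ with $n>0$, or $\langle\alpha\leq n\rangle$ with $n<1$, where $\alpha$ is $a{:}C$ or $(a,a'){:}R$. It constrains the value of $\alpha$ as indicated. Degrees are rationals in $[0,1]$, written in binary.

A *definition* $A:\approx C$ requires $A(d)=C(d)$ for all $d$. A *specialisation* $A\prec C$ requires $A(d)\leq C(d)$ for all $d$. A *terminology* is a finite set of such axioms. Terminologies are always acyclic, and no name is the left hand side of two axioms.

Declaring $R$ *transitive* requires $R(d,d'')\geq\min\{R(d,d'),R(d',d'')\}$ for all $d,d',d''$. Then $R^-$ counts as transitive too.

A *Knowledge Base* (KB) consists of a terminology and finitely many fuzzy assertions and transitivity declarations. It *entails* a fuzzy assertion if all its models satisfy it. The *subsumption* $C\preceq D$ holds if $C(d)\leq D(d)$ for all $d$ in all models of the terminology and the declarations.

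## 3. Two Extensions

### 3.1 Graded Specialisation

A *graded specialisation* $\langle A\to C\geq n\rangle$, with $n>0$, requires

$$\max\{1-A(d),C(d)\}\geq n\quad\text{for all }d .$$

It is a third kind of terminological axiom, subject to the same restrictions as the other two.

### 3.2 Concept Modifier

A *modifier* is a continuous, nondecreasing function $m:[0,1]\to[0,1]$ that is semialgebraic, *i.e.* its graph is defined by a Boolean combination of polynomial inequalities with rational coefficients. It yields concepts $m(C)$ with value $m(C(d))$. Its *dual* $m^*(x)=1-m(1-x)$ is expressed by $\neg m(\neg C)$. We use modifiers only with the empty terminology.

We call $m$ an *intensifier* if

$$m(x)\leq\max\{x,m(0)\}\quad\text{and}\quad m^*(x)\leq\max\{x,m^*(0)\}\qquad\text{for all }x\leq 1/2. \tag{1}$$

Zadeh's (1972) contrast intensification, which is $2x^2$ up to $1/2$ and $1-2(1-x)^2$ afterwards, is an intensifier. The modifiers $\mathsf{very}(x)=x^2$, $\sqrt x$, and $\min\{1,x+c\}$ for rational $0<c<1$ are not.

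## 4. Some Properties

### 4.1 Witnesses

An interpretation is *witnessed* if all suprema and infima in Section 2.2 are attained (Hájek, 2005). A standard ultrapower argument lets us assume this.

**Lemma 1** *Every interpretation $\mathcal I$ extends to a witnessed one that keeps the values of all concepts and roles on the old domain and satisfies all axioms and declarations that $\mathcal I$ satisfies.* ⊣

*Proof:* Take as domain all sequences $\mathbf d=(d_i)_{i\geq1}$ of old elements, identifying $d$ with the constant sequence. Put $A(\mathbf d)=\lim A(d_i)$ and $R(\mathbf d,\mathbf d')=\lim R(d_i,d'_i)$, with limits along a fixed nonprincipal ultrafilter.

By induction, $C(\mathbf d)=\lim C(d_i)$. For connectives and modifiers this follows from continuity. For $\exists R.C$, every $\mathbf d'$ gives $\min\{R(\mathbf d,\mathbf d'),C(\mathbf d')\}\leq\lim(\exists R.C)(d_i)$. Equality holds if each $d'_i$ comes within $1/i$ of the supremum at $d_i$. The case of $\forall$ is dual. Axioms and declarations consist of non-strict inequalities, which pass to limits. □

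### 4.2 Bounds

A *bound* is an interval $[n,1]$ with $0<n\leq1$, or $(n,1]$ with $0\leq n<1$. Here $n$ may be irrational. Bounds are linearly ordered by inclusion. A bound is *low* if it contains $1/2$, and *high* otherwise.

Adapting Straccia's terminology, we call $U$ and $W$ *conjugated*, written $U\mathrel\#W$, if no $v\in U$ has $1-v\in W$. This relation is symmetric and is preserved when either bound shrinks. Two high bounds are always conjugated, and two low bounds never are.

The following is the propagation principle of Straccia (2001) and, for transitive roles, of Stoilos et al. (2007).

**Lemma 2** *In a witnessed interpretation, let $R(d,d')\in U$, $(\forall R.D)(d)\in W$ and $U\mathrel\#W$. Then $D(d')\in W$. If $R$ is transitive, then also $(\forall R.D)(d')\in W$.* ⊣

*Proof:* We have $1-R(d,d')\notin W$, which gives the first claim. If $R$ is transitive and $1-R(d',d'')\notin W$, then $1-R(d,d'')\notin W$, so $D(d'')\in W$. The second claim follows because the infimum is attained. □

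**Example 1** Let $T$ be transitive, $(\forall T.X)(d)\geq0.3$ and $(\forall T.Z)(d)=1$. An edge of degree $0.8$ passes both restrictions on, whereas an edge of degree $0.6$ passes on only the second. Beyond the weaker edge, the axiom $\langle P\to\forall T.\neg X\geq0.3\rangle$ can impose the opposite restriction on $X$. So $X$ is a memory cell that strong edges preserve, weak edges erase, and graded specialisations write again. □

## 5. Lower Bounds

We will use $k$ degrees of edges, as in Example 1, to carry a computation through $2^k-1$ steps. One construction serves for all three lower bounds.

### 5.1 The Basic Construction

A *system* has states $c\in\{0,1\}^p$, an initial state $c_0$, and propositional formulae $\gamma(x)$, $\varphi_0(x,y)$, $\varphi_1(x,y)$ in Negation Normal Form (NNF). A state has *rank* $0$ if it satisfies $\gamma$. Any other state $c$ has rank at most $i+1$ if, for both $e\in\{0,1\}$, some $c'$ of rank at most $i$ satisfies $\varphi_e(c,c')$. A state is *winning* if it has a finite rank, and this rank is then less than $2^p$. The system is *terminating* if no infinite sequence of $\varphi_0$- and $\varphi_1$-steps starts at $c_0$.

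Every language in EXPTIME is accepted by an alternating machine in polynomial space (Chandra, Kozen, & Stockmeyer, 1981). We may assume that all branches halt and that non-halting configurations have two successors. Let $\gamma$ describe the accepting halting configurations. Let $\varphi_e(c,c')$ say that $c$ is universal with $e$-th successor $c'$, or existential with successor $c'$. These formulae can be written down in polynomial time. Hence it is EXPTIME-hard to decide whether the initial state of a terminating system is winning.

Fix a terminating system and integers $b\geq2$, $k\geq1$ such that $c_0$, if winning, has rank less than $b^k$. The reductions use $b=2$ and $k=p$. Other values occur only in Example 2.

A *register* is a pair $g=(j,q)$ with $1\leq j\leq k$ and $1\leq q<b$. Its *level* is $j$. We use a transitive role $T$, concept names $Y=(Y_1,\dots,Y_p)$, and names $X_g=(X_{g,1},\dots,X_{g,p})$ for each register. Each register has its own *requests*, which share its level:

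$$\forall T.X_{g,i},\qquad\forall T.\neg X_{g,i},\qquad\exists T.\varphi_e(X_g,Y).$$

Each request $Q$ has a *trigger* $[Q]$, a concept that we will choose separately in each reduction. Let $\mathsf{Init}$ be the conjunction of the literals over $Y$ that describe $c_0$, and put

$$
\begin{aligned}
\mathsf{Copy}_g&=\mathop{\sqcap}_{i}\big((Y_i\sqcap[\forall T.X_{g,i}])\sqcup(\neg Y_i\sqcap[\forall T.\neg X_{g,i}])\big),\\
\mathsf{Move}_g&=\mathsf{Copy}_g\sqcap[\exists T.\varphi_0(X_g,Y)]\sqcap[\exists T.\varphi_1(X_g,Y)],\\
\mathsf{Step}&=\gamma(Y)\sqcup\bigsqcup_g\mathsf{Move}_g,\\
\mathsf{Run}&=\mathsf{Init}\sqcap\mathsf{Step}\sqcap\forall T.\mathsf{Step}.
\end{aligned}
$$

Thus a non-accepting object copies its state into some register and asks for two successors, which read it there.

**Lemma 3** *Let $\Theta,E_1,\dots,E_k$ be high bounds and $F_1,\dots,F_k$ bounds with $E_j\mathrel\#F_j$. In a witnessed interpretation with $T$ transitive, let $\mathsf{Run}(o)\in\Theta$ and*

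$$\Delta_o=\{o\}\cup\{d:T(o,d)\in E_1\cup\dots\cup E_k\}.$$

*Suppose that, for all $d\in\Delta_o$ and all requests $Q$ of level $j$, $[Q](d)\in\Theta$ implies $Q(d)\in E_j$ if $Q$ is existential, and $Q(d)\in F_j$ if $Q$ is universal. Then $c_0$ is winning.* ⊣

*Proof:* Let $c(d)$ be the state whose $i$-th bit is $1$ iff $Y_i(d)>1/2$. Every literal over $Y$ whose value at $d$ lies in a high bound is true in $c(d)$. In particular, $c(o)=c_0$. By induction on formulae, if a propositional NNF formula has its value in a bound $U$, then it is classically true under any assignment that satisfies all literals with value in $U$.

High bounds are conjugated, so Lemma 2 gives $\mathsf{Step}(d)\in\Theta$ for all $d\in\Delta_o$. Let $d\in\Delta_o$ be such that $c(d)$ is not winning. Then $\gamma(Y)(d)\notin\Theta$, so $\mathsf{Move}_g(d)\in\Theta$ for some $g$, of level $j$ say. For each $e$ there is therefore an object $d_e$ with

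$$T(d,d_e)\in E_j\quad\text{and}\quad\varphi_e(X_g,Y)(d_e)\in E_j .$$

By transitivity, $d_e\in\Delta_o$.

Let $L_i$ be $X_{g,i}$ if the $i$-th bit of $c(d)$ is $1$, and $\neg X_{g,i}$ otherwise. From $\mathsf{Copy}_g(d)\in\Theta$ we get $(\forall T.L_i)(d)\in F_j$. By Lemma 2, $L_i(d_e)\in F_j$. Since $E_j\mathrel\#F_j$, the opposite literal does not have its value in $E_j$ at $d_e$.

So every literal over $X_g,Y$ with value in $E_j$ at $d_e$ is true under $(c(d),c(d_e))$. Hence $\varphi_e(c(d),c(d_e))$ holds for both $e$, and one of the states $c(d_e)$ is not winning. If $c_0$ were not winning, repeating this argument from $o$ would contradict termination. □

For the converse, fix numbers $1>r_1>\dots>r_{k+1}>1/2$. A request $Q$ of level $j$ is *fulfilled* at $d$ if it is existential and $Q(d)\geq r_j$, or universal and $Q(d)\geq1-r_{j+1}$.

**Lemma 4** *If $c_0$ is winning, there is a finite interpretation of $T$, $Y$ and the $X_g$, with $T$ transitive, and an object $o$ with the following property. For every bound $\Theta$, if $[Q](d)\in\Theta$ whenever $Q$ is fulfilled at $d$, then $\mathsf{Run}(o)\in\Theta$.* ⊣

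*Proof:* The definition of rank gives a finite tree of depth less than $b^k$, labelled with states $c(d)$. Its root $o$ carries $c_0$ and its leaves satisfy $\gamma$. Each inner node $d$ has children $d_0,d_1$ with $\varphi_e(c(d),c(d_e))$.

For $1\leq h<b^k$, let $g(h)=(j,q)$ if the least significant nonzero digit of $h$ in base $b$ is the $j$-th digit and equals $q$. For $b=2$ this is the well-known ruler sequence. Suppose that $h<h'$ and $g(h)=g(h')=(j,q)$. Then $h\equiv h'\not\equiv0\pmod{b^j}$, so a multiple of $b^j$ lies strictly between them. Therefore:

$$\text{between two uses of a register, a register of higher level is used.}\tag{2}$$

Give every edge entering depth $h$ the register $g(h)$ and the degree $r_j$, where $j$ is the level of $g(h)$. If $d'$ is a proper descendant of $d$, let $T(d,d')$ be the least degree on the path between them. Otherwise let it be $0$. Then $T$ is transitive.

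Interpret $Y$ at $d$ as $c(d)$. Interpret $X_g$ at $d$ as the state at the upper end of the last edge with register $g$ on the path from $o$ to $d$, or as all zeros if there is no such edge.

Let $d$ be an inner node whose outgoing edges have register $g$, of level $j$. Both children have $X_g=c(d)$, so both existential requests of $g$ are fulfilled at $d$. If a proper descendant $d'$ has $X_g\neq c(d)$, the path from $d$ to $d'$ uses $g$ twice. By (2), $T(d,d')\leq r_{j+1}$. So $(\forall T.L)(d)\geq1-r_{j+1}$ for every literal $L$ over $X_g$ that is true in $c(d)$.

It follows that $\mathsf{Move}_g(d)\in\Theta$. At the leaves, $\gamma(Y)$ has value $1$. Thus $\mathsf{Step}$ has its value in $\Theta$ everywhere, and $\mathsf{Run}(o)\in\Theta$. □

A KB is unsatisfiable iff it entails $\langle a{:}\bot\geq1\rangle$, and EXPTIME is closed under complement. For entailment it is therefore enough to prove satisfiability hard.

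### 5.2 Entailment with Graded Specialisations

**Proposition 1** *Entailment with acyclic graded specialisations is EXPTIME-hard. This holds with one role, which is transitive, no inverses, no modifiers, and a single assertion in the KB, of degree $1$.* ⊣

*Proof:* Let $r_j=1-j/(2k+4)$ and let each trigger $[Q]$ be a new name $P_Q$. The KB declares $T$ transitive and contains $\langle a{:}\mathsf{Run}\geq1\rangle$. For each request $Q$ of level $j$ it contains

$$\langle P_Q\to Q\geq r_j\rangle\ \text{ if $Q$ is existential},\qquad\langle P_Q\to Q\geq1-r_{j+1}\rangle\ \text{ if $Q$ is universal}.$$

No $P_Q$ occurs in a request, so the terminology is acyclic. We show that the KB is satisfiable iff $c_0$ is winning.

$\Rightarrow$) Use Lemmas 1 and 3 with $\Theta=\{1\}$, $E_j=[r_j,1]$ and $F_j=[1-r_{j+1},1]$. We have $E_j\mathrel\#F_j$ because $r_j>r_{j+1}$.

$\Leftarrow$) Use Lemma 4 with $\Theta=\{1\}$. Give $P_Q$ the value $1$ where $Q$ is fulfilled and $0$ elsewhere. □

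The proof uses only the identities $(1\Rightarrow y)=y$ and $(0\Rightarrow y)=1$ of the implication in the axioms. It therefore applies equally if graded specialisations are read with the Gödel, product or Łukasiewicz implication.

### 5.3 Entailment with Modifiers

**Proposition 2** *If the modifier $m$ is not an intensifier, entailment with $m$ and the empty terminology is EXPTIME-hard. This holds with one role, which is transitive, no inverses, and no nesting of modifiers.* ⊣

*Proof:* Replace $m$ by $m^*$ if necessary. By (1) and continuity, there is $z<1/2$ with $m(z)>\max\{z,m(0)\}$. Choose $z'\in(0,z)$ with $z<m(z')<m(z)$. A semialgebraic function is piecewise continuously differentiable. So $[z',z]$ contains a nondegenerate interval $J$, with rational endpoints, on which the derivative of $m$ is at least some rational $\delta>0$. Both $J$ and $\delta$ depend only on $m$.

Divide $J$ into $k$ pieces of equal length $\eta$, with endpoints $x_1<\dots<x_{k+1}$. Put $r_j=1-x_j$. For $j\leq k$, let $t_j$ be the largest multiple of $\delta\eta$ not exceeding $m(x_{j+1})$. Then

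$$z<m(x_j)<t_j\leq m(x_{j+1}).\tag{3}$$

There are $O(k)$ candidates for $t_j$, and $t\leq m(x)$ is equivalent to a fixed quantifier-free formula. So the $t_j$ are computable in polynomial time.

Again let $[Q]$ be a new name $P_Q$. For a request $Q$ of level $j$, put

$$
\begin{aligned}
K_Q&=\neg P_Q\sqcup Q,& n_Q&=r_j&&\text{if $Q$ is existential},\\
K_Q&=\neg P_Q\sqcup m(Q),& n_Q&=t_j&&\text{if $Q$ is universal}.
\end{aligned}
$$

The KB declares $T$ transitive and contains $\langle a{:}\mathsf{Run}\geq1\rangle$ and all $\langle a{:}K_Q\sqcap\forall T.K_Q\geq n_Q\rangle$. We show that it is satisfiable iff $c_0$ is winning.

$\Rightarrow$) In a witnessed model, apply Lemma 3 with $o=a$, $\Theta=\{1\}$, $E_j=[r_j,1]$ and $F_j=(x_j,1]$. To check its hypothesis, let $d\in\Delta_o$. Either $d=o$ or $1-T(o,d)\leq z<n_Q$, so $K_Q(d)\geq n_Q$. Suppose that $P_Q(d)=1$. If $Q$ is existential, then $Q(d)\geq r_j$. If $Q$ is universal, then $m(Q(d))\geq t_j$, and (3) gives $Q(d)>x_j$.

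$\Leftarrow$) Use Lemma 4, interpreting $P_Q$ as in Proposition 1. A fulfilled universal request has $Q(d)\geq x_{j+1}$, hence $m(Q(d))\geq t_j$. A fulfilled existential request has $Q(d)\geq r_j$. So $K_Q(d)\geq n_Q$ for all $Q$ and $d$. □

### 5.4 Subsumption

**Proposition 3** *Subsumption with the modifier $\mathsf{very}$ and the empty terminology is EXPTIME-hard. This holds with one role, which is transitive, and no inverses.* ⊣

*Proof:* For $0\leq j\leq k+1$, let $v_j$ be the $(k+1-j)$-fold composition of $\mathsf{very}$, and define $\tau_j$ by $v_j(\tau_j)=1/2$. Then $1>\tau_0>\dots>\tau_{k+1}=1/2$. For a request $Q$ of level $j$, let $[Q]=v_j(Q)$ if $Q$ is existential, and $[Q]=\neg v_j(\neg Q)$ if $Q$ is universal. Then $[Q](d)>1/2$ means $Q(d)>\tau_j$ in the first case and $Q(d)>1-\tau_j$ in the second.

Take $\Theta=(1/2,1]$. Lemma 3 applies with $E_j=(\tau_j,1]$ and $F_j=(1-\tau_j,1]$. Lemma 4 applies with any $r_j\in(\tau_j,\tau_{j-1})$. Together with Lemma 1, they show that $c_0$ is winning iff $\mathsf{Run}$ can take a value above $1/2$. This holds iff $\mathsf{Run}\not\preceq\neg\mathsf{Run}$. □

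## 6. Decision Algorithms

We now allow any number of transitive and inverse roles. One procedure gives all the upper bounds. Its space requirement depends on how many low bounds can be imposed afresh, as $[0.3,1]$ was in Example 1.

### 6.1 A Decision Procedure for the Entailment Problem

We add the negated query to the KB, as a strict inequality, and test satisfiability. We replace each $A\prec C$ by $A:\approx C\sqcap A'$ with $A'$ new. We put concepts into NNF, using dual modifiers, and write $\overline C$ for the NNF of $\neg C$.

Each concept assertion now has the form $C(a)\in U$ for a bound $U$. Each role assertion is an *edge* $R(a,a')\in U$ or a *cap* $1-R(a,a')\in W$. An $R$-edge also counts as an $R^-$-edge in the opposite direction. An *$R$-path* is a nonempty directed path of $R$-edges, required to have length one unless $R$ is transitive.

A *label* is a pair $(C,U)$ of a concept and a bound. The table lists all the *parts* of labels.

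| Label | Parts |
|---|---|
| $(C\sqcap D,U)$, $(C\sqcup D,U)$ | $(C,U)$ and $(D,U)$ |
| $(\exists R.C,U)$, $(\forall R.C,U)$ | $(C,U)$ |
| $(A,U)$, where $A:\approx C$ | $(C,U)$ |
| $(\neg A,U)$, where $A:\approx C$ | $(\overline C,U)$ |
| $(A,U)$, where $\langle A\to C\geq n\rangle$ and $U\mathrel\#[n,1]$ | $(C,[n,1])$ |
| $(m(C),U)$, where $m(0)\notin U$ and $m(1)\in U$ | $(C,m^{-1}(U))$ |

The part relation is acyclic. Let $\mathrm{cl}(F)$ be the closure of a set $F$ of labels under parts. Let $\mathit{Cl}$ be the closure of the asserted labels, and $N=|\mathit{Cl}|$. For an input of size $s$ we have $N=O(s^2)$. Indeed, without modifiers there are $O(s)$ concepts and $O(s)$ bounds. With modifiers there is no terminology, so each occurrence of a subconcept gets at most one bound.

A *type* is a set $H\subseteq\mathit{Cl}$ such that:

1. $H$ contains no $(\bot,U)$, no $(m(C),U)$ with $m(1)\notin U$, and no pair $(A,U),(\neg A,W)$ with $U\mathrel\#W$;
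2. every disjunction in $H$ has a part in $H$;
3. every label in $H$ that is neither a disjunction nor a quantification has all its parts in $H$.

A type *receives* $(\forall R.D,W)$ if it contains $(D,W)$ and, when $R$ is transitive, also $(\forall R.D,W)$. Types $H,H'$ are *$(R,U)$-linked* if, for all $W\mathrel\#U$, the type $H'$ receives every $(\forall R.D,W)\in H$, and $H$ receives every $(\forall R^-.D,W)\in H'$.

A *start* gives each individual $a$ a type $H_a$ containing its asserted labels, subject to two conditions. For each edge $R(a,a')\in U$, the types $H_a,H_{a'}$ are $(R,U)$-linked. For each cap $1-R(a,a')\in W$, no $R$-path of asserted edges from $a$ to $a'$ has all its bounds conjugated with $W$.

Each label $\varepsilon=(\exists R.C,U)$ in a type $H$ gives a *task* $\pi=(\varepsilon,\mathit{Out},\mathit{In})$ of $H$, where

$$
\begin{aligned}
\mathit{Out}&=\{(\forall R.D,W)\in H: U\mathrel\#W\},\\
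\mathit{In}&=\{(\forall R^-.D,W)\in\mathit{Cl}: U\mathrel\#W\text{ and $H$ receives this label}\}.
\end{aligned}
$$

The set $\mathrm{dem}(\pi)$ of *demands* consists of the part of $\varepsilon$, the parts of the labels in $\mathit{Out}$, and, if $R$ is transitive, the labels in $\mathit{Out}$ themselves. An *answer* to $\pi$ is a type $H'$ with

$$\mathrm{dem}(\pi)\subseteq H'\subseteq\mathrm{cl}(\mathrm{dem}(\pi))$$

such that every $(\forall R^-.D,W)\in H'$ with $U\mathrel\#W$ lies in $\mathit{In}$. Then $H,H'$ are $(R,U)$-linked. A set $\Pi$ of tasks is *closed* if each member has an answer all of whose tasks lie in $\Pi$.

**Lemma 5** *The KB is satisfiable iff there is a start all of whose tasks lie in a closed set.* ⊣

*Proof:* $\Rightarrow$) Take a witnessed model and let $\mathrm{tp}(d)=\{(C,U)\in\mathit{Cl}:C(d)\in U\}$. If $K\subseteq\mathit{Cl}$ is closed under parts, then $\mathrm{tp}(d)\cap K$ is a type. By Lemma 2, $R(d,d')\in U$ implies that $\mathrm{tp}(d),\mathrm{tp}(d')$ are $(R,U)$-linked. An $R$-path from $a$ to $a'$ with all bounds conjugated with $W$ forces $1-R(a,a')\notin W$. So the types $\mathrm{tp}(a)$ form a start.

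Let $\Pi$ consist of all tasks of all the types $\mathrm{tp}(d)\cap K$. Take such a task $\pi$, and let $d'$ witness its existential label at $d$. Put $K'=\mathrm{cl}(\mathrm{dem}(\pi))$. Since $K'\subseteq K$ and $\mathrm{tp}(d),\mathrm{tp}(d')$ are linked, $\mathrm{tp}(d')\cap K'$ is an answer to $\pi$. Its tasks lie in $\Pi$, so $\Pi$ is closed.

$\Leftarrow$) Consider the finitely many bounds in $\mathit{Cl}$, in role assertions and in graded specialisations. For each such $U$ choose $v_U\in U$ so that, for each such $W$,

$$1-v_U\notin W\quad\text{iff}\quad U\mathrel\#W.\tag{4}$$

To do so, take one $v\in U$ with $1-v\in W$ for each $W$ not conjugated with $U$. Let $v_U$ be the least of these values, or $1$ if there are none.

Begin with the individuals, their types and the asserted edges. For each node $x$ and each $(\exists R.C,U)$ in its type $H_x$, add a child, joined to $x$ by an $R$-edge with bound $U$. Its type is an answer supplied by the closed set. Continue in the same way at the new nodes. The types at the ends of every edge are linked.

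Let $R(x,y)$ be the maximum, over all $R$-paths from $x$ to $y$, of the least $v_U$ on the path. For a name $A$ without a definition, let $A(x)=\max\{v_U:(A,U)\in H_x\}$. Empty maxima are $0$. Defined names get the values of their definitions. Definitions, transitivity declarations and asserted edges are then satisfied. Each concept takes finitely many values, so the interpretation is witnessed.

We claim that $(C,U)\in H_x$ implies $C(x)\in U$, by induction along the part relation.

- For literals over names without a definition, use the choice of $A(x)$, condition 1 and (4).
- For constants, literals over defined names, $\sqcap$, $\sqcup$ and modifiers, use conditions 1–3. A label $(m(C),U)$ with $m(0)\in U$ holds trivially.
- For an existential label, use the corresponding child.
- Let $(\forall R.D,W)\in H_x$ and $1-R(x,y)\notin W$. By (4), some $R$-path from $x$ to $y$ has all its bounds conjugated with $W$. The links along this path give $(D,W)\in H_y$, so $D(y)\in W$.

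Hence the concept assertions hold. Next consider $\langle A\to C\geq n\rangle$ and suppose that $1-A(x)<n$. By (4), some $(A,U)\in H_x$ has $U\mathrel\#[n,1]$. Thus $(C,[n,1])\in H_x$ and $C(x)\geq n$.

Finally, each added edge is the only connection to its subtree, and $R$-paths can cross it in at most one direction. So $R$-paths between individuals use only asserted edges. The caps now follow from (4) and the definition of a start. □

A *trace* is a sequence of pairwise distinct tasks $\pi_1,\pi_2,\dots$ in which each $\pi_{i+1}$ is a task of an answer $H_i$ to $\pi_i$. A low bound $W$ is *renewable* if it occurs in $\mathrm{cl}(\{(C,W')\})$ for some $(C,W')\in\mathit{Cl}$ with $W'\subsetneq W$.

**Lemma 6** *If at most $k$ bounds are renewable, every trace has length at most $(N+1)^{4k+3}$. If no role is transitive, every trace has length at most $N$.* ⊣

*Proof:* Write $\pi_i=((\exists R_i.C_i,U_i),\mathit{Out}_i,\mathit{In}_i)$ and $K_i=\mathrm{cl}(\mathrm{dem}(\pi_i))$. Since $H_i\subseteq K_i$, we have $K_{i+1}\subseteq K_i$. So the trace splits into at most $N$ blocks on which $K_i$ is a constant nonempty set $K$. Fix a block and discard its first task. Each remaining $\pi_i$ is a task of a type $H_{i-1}\subseteq K$.

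*Step 1: the block follows one transitive role.* Call a label of $K$ a *source* if it is not a part of any label of $K$. By acyclicity, every label of $K$ lies in the closure of a source. Since $K=\mathrm{cl}(\mathrm{dem}(\pi_i))$, every source is a demand of $\pi_i$. It cannot be a part of a label of $H_{i-1}$. So it lies in $\mathit{Out}_i$, and $R_i$ is transitive.

Consequently all remaining tasks have the same transitive role $R$, and each $U_i$ is conjugated with the bound of every source. Also $\mathit{In}_i\subseteq H_{i-1}\subseteq K$. If no role is transitive, no task remains, which proves the second claim.

*Step 2: there are few kinds of edges.* Let $S_i$ be the set of bounds occurring in $K$ that are conjugated with $U_i$. It is an initial segment of the bounds of $K$, ordered by inclusion.

A low bound $W$ of $K$ that is not renewable is contained in the bound of some source, so $W\in S_i$. No low bound is conjugated with itself. Hence $U_i$, which occurs in $K$, is high or renewable.

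If $U_i$ is high, then $S_i$ contains all bounds of $K$ except possibly renewable ones, which leaves at most $k+1$ possibilities. Renewable $U_i$ give at most $k$ more. So the distinct sets $S_i$ form a chain $S^1\subsetneq\dots\subsetneq S^h$ with $h\leq2k+1$. Say that $\pi_i$ has *height* $\ell$ if $S_i=S^\ell$.

*Step 3: counting.* Consider a run of consecutive remaining tasks, all of height at least $\ell$. Let $\mathit{Out}^\ell_i$ and $\mathit{In}^\ell_i$ be the restrictions of $\mathit{Out}_i$ and $\mathit{In}_i$ to labels with bounds in $S^\ell$. Since $R$ is transitive, both $\mathit{Out}_i$ and $\mathit{In}_{i+1}$ are subsets of $H_i$. The definitions of task and answer then give

$$\mathit{Out}^\ell_i\subseteq\mathit{Out}^\ell_{i+1},\qquad\mathit{In}^\ell_{i+1}\subseteq\mathit{In}^\ell_i .$$

These two sequences involve disjoint sets of labels, so the pair $(\mathit{Out}^\ell_i,\mathit{In}^\ell_i)$ takes at most $N+1$ values in the run. A task of height exactly $\ell$ is determined by this pair and its existential label. The run thus has at most $N(N+1)$ such tasks, and they cut it into runs of greater height.

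Let $\lambda_\ell$ be the greatest length of a run with heights at least $\ell$. We obtain $\lambda_\ell+1\leq(N+1)^2(\lambda_{\ell+1}+1)$ and $\lambda_{h+1}=0$. The block has at most $\lambda_1+1\leq(N+1)^{4k+2}$ tasks, and there are at most $N$ blocks. □

**Lemma 7** *Given $\mathit{Cl}$ and the relations among bounds used above, satisfiability is decidable in exponential time. It is also decidable in space $s^{O(k+1)}$ if at most $k$ bounds are renewable, and in polynomial space if no role is transitive.* ⊣

*Proof:* There are exponentially many types, tasks and starts. Repeatedly delete every task that has no answer whose tasks all survive. This computes the greatest closed set, and Lemma 5 gives the time bound.

For the space bounds, guess a start and process its tasks depth first. If a task already occurs among its ancestors, succeed. Otherwise guess an answer and process its tasks, failing if there is no answer. A closed set supplies successful guesses. Conversely, the tasks met in a successful execution form a closed set. Lemma 6 bounds the depth of the stack, and each entry has polynomial size. Savitch's theorem removes the nondeterminism. □

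### 6.2 The Case of Graded Specialisations

**Proposition 4** *Entailment in fuzzy $\mathcal{SI}$ with acyclic terminologies, graded specialisations and no modifiers is EXPTIME-complete. If the graded specialisations use at most $k$ different degrees $n\leq1/2$, it is decidable in space $s^{O(k+1)}$. It is PSPACE-complete for every fixed $k$, and in particular without graded specialisations.* ⊣

*Proof:* Passing to a part changes a bound only through a graded specialisation. So every renewable bound is $[n,1]$ for a degree $n\leq1/2$ of such an axiom. Lemma 7 gives the upper bounds. The lower bounds are Proposition 1 and the PSPACE-hardness of entailment from purely assertional fuzzy $\mathcal{ALC}$ KBs (Straccia, 2001, Proposition 4). □

The exponent in Lemma 6 cannot be lowered below $k$.

**Example 2** Fix $k$ and let $b$ grow. Take the system that counts in binary from $0$ to $b^k-1$ and then accepts, with $\varphi_0=\varphi_1$. The KB of Proposition 1 has at most $k$ renewable bounds, and $N\leq b\,(\log b)^{O(1)}$.

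Follow a branch of the model of Lemma 4, forming tasks and answers as in the first half of Lemma 5. At step $h$ use the existential request of $g(h)$. The label $(\forall T.\mathsf{Step},\{1\})$ is always passed on, so all requests stay in the closures. For a literal $L$ over $X_{g(h)}$, the $h$-th task has the request $\forall T.L$ in $\mathit{Out}$ iff $L$ is true in state $h-1$. Each task thus determines $h$, and we get a trace of length $b^k-1\geq N^{k-o(1)}$. □

### 6.3 The Case of Modifiers

**Proposition 5** *Fix a finite set $M$ of continuous, nondecreasing, semialgebraic modifiers. Entailment in fuzzy $\mathcal{SI}$ with modifiers from $M$ and the empty terminology is PSPACE-complete if all members of $M$ are intensifiers, and EXPTIME-complete otherwise.* ⊣

*Proof:* Every bound has the form $\{x:m_1(\cdots m_r(x)\cdots)\in U\}$, where $r\leq s$, $U$ comes from the input, and each $m_i$ is in $M$ or dual to a member of $M$. Introduce a real variable for each intermediate value. Then inclusion and conjugation of bounds, and membership of $m(0)$ or $m(1)$ in a bound, become existential sentences over the reals, or negations of such sentences, of polynomial size. The existential theory of the reals is in PSPACE (Canny, 1988). So the data needed for Lemma 7 can be computed in polynomial space, and entailment is in EXPTIME. Proposition 2 settles the case where some member of $M$ is not an intensifier.

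Suppose now that all members of $M$, and hence their duals, are intensifiers. Let $(C,W)$ be the part of $(m(C),U)$, with $W$ low. If $x\in W$ and $x\leq1/2$, then $m(x)\in U$, so $\max\{x,m(0)\}\in U$ by (1). Since $m(0)\notin U$, we get $x\in U$. In particular $1/2\in U$, and therefore $W\subseteq U$.

All other parts keep their bound. Going backwards along a chain of parts, we see that a low bound is contained in every bound from which it derives. So no bound is renewable, and Lemma 7 gives polynomial space. PSPACE-hardness is again inherited from fuzzy $\mathcal{ALC}$. □

## 7. Conclusions and Future Work

We have shown that min/max fuzziness can raise the complexity of a standard DL from PSPACE to EXPTIME, without general inclusions and without any connective that compares or adds the degrees of two concepts. A weak edge of a transitive role erases restrictions of low degree. If the language can impose them again, at unboundedly many degrees, it has reusable memory. Straccia's terminologies cannot do so, and neither can intensifiers on their own.

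The closest upper bounds are due to Stoilos et al. (2007), who proved fuzzy $\mathcal{SI}$ decidable, and to Borgwardt and Peñaloza (2013). The latter obtained PSPACE-completeness, over finite residuated lattices and with acyclic terminologies, for a variant of $\mathcal{SI}$ with crisp roles. To the best of our knowledge, neither a PSPACE bound nor a lower bound beyond PSPACE was known for min/max $\mathcal{SI}$ with fuzzy transitive roles and acyclic terminologies. Our tasks adapt the blocking technique of Horrocks et al. (1999), who use the opposite monotonicity of $\forall R$ and $\forall R^-$ restrictions along a transitive path. What we add in Lemma 6 is the analysis by heights and renewable bounds.

Viewing a fuzzy role as a hierarchy of crisp ones goes back to Straccia (2004). Transitivity with role hierarchies is EXPTIME-hard in the crisp case, by means of a transitive role placed above a non-transitive one (Sattler, 1996). That argument is not available here, since every cut of a transitive fuzzy role is transitive. The schedule (2) takes its place. For Łukasiewicz and product connectives, undecidability is known with general inclusions (Borgwardt, Distel, & Peñaloza, 2015) and over transitive frames (Vidal, 2021). Those proofs rely on the arithmetic of the connectives.

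Propagating a bound through the inverse of a modifier appears in Hölldobler, Khang, and Störr (2002). For modifiers fixing $0$ and $1$, condition (1) says that $m(C)$ is a sharpened version of $C$ in the sense of De Luca and Termini (1972). Gebhart, Schröder, and Wild (2025) showed that constant shifts keep $\mathcal{ALC}$ with general inclusions at its crisp complexity. By Proposition 2, one nontrivial shift and one transitive role give EXPTIME-hardness with no terminology at all.

Some questions remain open. We have not classified modifiers combined with terminologies, where exponentially many bounds can arise, nor modifiers that are not monotone. Also, Example 2 bounds only the length of traces. Whether the space needed by every algorithm must have an exponent growing with $k$ is not settled here.

## References

Baader, F., Hladik, J., & Peñaloza, R. (2008). Automata can show PSpace results for description logics. *Information and Computation*, 206.

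Borgwardt, S., Distel, F., & Peñaloza, R. (2015). The limits of decidability in fuzzy description logics with general concept inclusions. *Artificial Intelligence*, 218.

Borgwardt, S., & Peñaloza, R. (2013). The complexity of lattice-based fuzzy description logics. *Journal on Data Semantics*, 2.

Canny, J. (1988). Some algebraic and geometric computations in PSPACE. In *Proc. STOC-88*.

Chandra, A., Kozen, D., & Stockmeyer, L. (1981). Alternation. *Journal of the ACM*, 28.

De Luca, A., & Termini, S. (1972). A definition of a nonprobabilistic entropy in the setting of fuzzy sets theory. *Information and Control*, 20.

Gebhart, S., Schröder, L., & Wild, P. (2025). Non-expansive fuzzy ALC. arXiv:2505.09416.

Hájek, P. (2005). Making fuzzy description logic more general. *Fuzzy Sets and Systems*, 154.

Hölldobler, S., Khang, T. D., & Störr, H.-P. (2002). A fuzzy description logic with hedges as concept modifiers. In *Proc. InTech/VJFuzzy-02*.

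Horrocks, I., Sattler, U., & Tobies, S. (1999). Practical reasoning for expressive description logics. In *Proc. LPAR-99*.

Sattler, U. (1996). A concept language extended with different kinds of transitive roles. In *Proc. KI-96*.

Stoilos, G., Stamou, G., Pan, J. Z., Tzouvaras, V., & Horrocks, I. (2007). Reasoning with very expressive fuzzy description logics. *Journal of Artificial Intelligence Research*, 30.

Straccia, U. (1998). A fuzzy description logic. In *Proc. AAAI-98*.

Straccia, U. (2001). Reasoning within fuzzy description logics. *Journal of Artificial Intelligence Research*, 14. arXiv:1106.0667.

Straccia, U. (2004). Transforming fuzzy description logics into classical description logics. In *Proc. JELIA-04*.

Tresp, C., & Molitor, R. (1998). A description logic for vague knowledge. In *Proc. ECAI-98*.

Vidal, A. (2021). On transitive modal many-valued logics. *Fuzzy Sets and Systems*, 407.

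Yen, J. (1991). Generalizing term subsumption languages to fuzzy logic. In *Proc. IJCAI-91*.

Zadeh, L. A. (1972). A fuzzy-set-theoretic interpretation of linguistic hedges. *Journal of Cybernetics*, 2.
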